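# A Short Proof that Quicksort Ranks Well from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

When items are ranked from pairwise comparisons, some outcomes are wrong, and a sorting algorithm can propagate these errors. Maystre and Grossglauser showed that Quicksort is nevertheless accurate in the Bradley–Terry model with Poisson parameters of rate $\lambda$. They bounded the average displacement by $O(\lambda^3)$ and the maximum displacement by $O(\lambda\log^2 n)$, and later improved these bounds to $O(\lambda^2)$ and $O(\lambda\log n)$. We derive both guarantees from one observation about three items, without analyzing the recursion. The proof is self-contained, allows arbitrary pivots, and lowers the first bound to $O(\lambda\log\lambda)$ for large $\lambda$. A separate short argument shows that, with random pivots, the average displacement is linear in $\lambda$.

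## 1 Introduction

We study the ranking that Quicksort returns on $n$ items when its comparisons are unreliable. Such comparisons arise in games and in preference surveys, where items of similar quality are easily confused. Quicksort infers the order of most pairs by transitivity, so one wrong outcome can misplace many items. The main result of Maystre and Grossglauser [2015, Theorems 4 and 5] is that the damage stays small in the Bradley–Terry (BT) model. With high probability, the average item ends up a bounded distance from its true rank, and the worst item a polylogarithmic distance.

Our proof rests on the following observation. If Quicksort puts two items in the wrong order, then one of them has a wrong outcome against the pivot that separated them, and this error spans at least half the distance between the two. It therefore suffices to count long errors, which can be done without reference to the algorithm.

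In Section 2.1, we use this to bound (a) the average displacement and (b) the maximum displacement, for any choice of pivots. Appendix A contains the whole proof. In Section 2.2, which is not needed for (a) or (b), we show (c) that the average displacement under random pivots is linear in $\lambda$, as the simulations of Maystre and Grossglauser suggested.

**Notations.** Items are identified with their true ranks $1,\dots,n$, where $n\ge2$ and item $1$ is the best. We write $i\prec j$ if $i$ wins its comparison with $j$. A *pair* is always written $e=(i,j)$ with $i<j$, and its *length* is $|e|=j-i$. It is an *error* if $j\prec i$. It is an *inversion* of a ranking $\sigma$ if $\sigma(j)<\sigma(i)$, and $K(\sigma)$ is the number of inversions. Logarithms are natural. "With high probability" (w.h.p.) means with probability at least $1-c/n^\alpha$ for some fixed $c,\alpha>0$.

### 1.1 Bradley–Terry Model

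In the model of Bradley and Terry [1952], item $i$ has a real parameter $\theta_i$ and a weight $w_i=\exp(\theta_i)$. Given $\theta$, the outcomes of different comparisons are independent, and

$$P(i\prec j\mid\theta)=\frac{w_i}{w_i+w_j}.$$

### 1.2 Related Work

Maystre and Grossglauser [2015] estimate the displacement created by each partition operation and add up these contributions. For the maximum displacement they use two Chernoff bounds, one for the distances between parameters and one for the depth of the recursion.

The simplest earlier proof that we know is in the revised version of that paper [Maystre and Grossglauser, 2017], which obtains $O(\lambda^2)$ and $O(\lambda\log n)$. It uses two structural results about Quicksort. The first, proved by recursively decomposing the displacement, bounds the total displacement by twice the total length of the observed errors. The second is the theorem of Ailon [2008] that the output of Quicksort has BT pairwise marginals; it is combined with a Chernoff bound. From Maystre and Grossglauser we keep the estimate (2) below and the idea of applying Chebyshev's inequality to a length-weighted count of errors. Our Lemma 1 replaces both structural results, and no Chernoff bound is needed.

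The passage through a pivot in Lemma 1 is known from other settings. For comparisons that can be wrong only below a fixed distance, Ajtai et al. [2015] and Acharya et al. [2016] show that pivot-based sorting inverts no pair beyond twice that distance. Orderings of tournaments with such two-step paths are also studied as sorted sequences of kings [Wu and Sheng, 2001]. Our contribution is to use the observation locally. Charging each inversion to an error that shares an item with it controls the average displacement as well as the maximum.

Finally, Lemma 2, which serves only for (c), reproves the theorem of Ailon [2008] and extends it to two disjoint pairs. We have not seen this extension elsewhere.

## 2 Ranking by Sorting

The setting is that of Maystre and Grossglauser [2015]. The parameters form a Poisson process of rate $\lambda>0$, so the gaps satisfy

$$X_i=\theta_i-\theta_{i+1}\sim\mathrm{Exp}(\lambda),\quad\text{independently for } i=1,\dots,n-1. \tag{1}$$

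The average displacement of a ranking $\sigma$ is

$$\Delta(\sigma)=\frac1n\sum_{i=1}^n|\sigma(i)-i|.$$

On a set of two or more items, Quicksort chooses a pivot $p$ and compares every other item with it. It places the items $i\prec p$ before $p$ and the others after $p$, and then sorts both sides recursively. *Randomized* Quicksort chooses each pivot uniformly at random.

### 2.1 Analysis of Quicksort

In the next two theorems, the outcomes follow the BT model with parameters (1), and $\sigma$ is the output of Quicksort. The pivots may be chosen in any way, even with knowledge of all the outcomes.

**Theorem 1.** *With probability at least $1-1/n$,*

$$\Delta(\sigma)\le 60(\lambda+1)\log(6\lambda+6).$$

The proof, given in Appendix A.1, concedes every pair shorter than a cutoff of order $\lambda\log\lambda$. Each longer inversion is charged to a long error, and an error of length $d$ is charged at most $4d$ times. Long errors are so rare that their total length is at most $2n$ w.h.p.

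**Theorem 2.** *With probability at least $1-1/n$,*

$$\max_i|\sigma(i)-i|\le 6(\lambda+1)\log n.$$

Here a union bound on the longest error suffices; see Appendix A.2.

For $\lambda\ge1$, these statements imply Theorems 4 and 5 of Maystre and Grossglauser [2015] and Theorem 1 of Maystre and Grossglauser [2017], with absolute constants. For $\lambda<1$, the bound $O(\lambda^3)$ has to be read as $O(1+\lambda^3)$. This is the form in which it appears in the original proof, and Theorem 3 shows that no bound $C\lambda^3$ holds as $\lambda\to0$. Theorems 1 and 2 cover this range too.

### 2.2 Dependence on the Noise Level

Both versions of the original paper report simulations in which $\Delta(\sigma)$ grows linearly with $\lambda$. The next theorem confirms this behavior.

**Theorem 3.** *Fix $\lambda,\varepsilon>0$, and let $\sigma$ be the output of randomized Quicksort in the same model. There is a constant $c=c(\lambda,\varepsilon)$ such that, with probability at least $1-c/n$,*

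$$\lambda\log2-\varepsilon\le\Delta(\sigma)\le2\lambda\log2+\varepsilon.$$

The proof is in Appendix B. It shows that, given $\theta$, two disjoint pairs are inverted independently. As a result, $K(\sigma)/n$ concentrates around $\lambda\log 2$.

## 3 Conclusion

Quicksort tolerates BT noise because every long inversion shares an item with a long error. This fact, a union bound and Chebyshev's inequality give both displacement guarantees. The proof uses the logistic form of the model only through the inequality $1/(1+\exp(t))\le\exp(-t)$. Theorems 1 and 2 therefore hold for any conditionally independent noise whose error probability is a function of the parameter distance $t$ bounded by $\exp(-t)$. We leave open whether the linear dependence on $\lambda$ persists when the pivots are chosen with knowledge of the outcomes.

## A Analysis of Quicksort

Quicksort compares each pair at most once, because a pivot takes no part in later calls. We may therefore draw the outcomes of all pairs in advance. For $e=(i,j)$, let

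$$r_e=\frac{w_j}{w_i+w_j}=\frac1{1+\exp(X_i+\dots+X_{j-1})},\qquad Z_e=\mathbf 1\{U_e<r_e\},$$

where the $U_e$ are uniform on $[0,1]$ and independent of each other and of $\theta$. The pair $e$ is an error when $Z_e=1$, whether or not Quicksort examines it. Since the gaps are independent,

$$E(Z_e)\le\prod_{k=i}^{j-1}E(\exp(-X_k))=\Big(\frac{\lambda}{\lambda+1}\Big)^{|e|}\le\exp\Big(-\frac{|e|}{\lambda+1}\Big). \tag{2}$$

For any ranking $\sigma$, counting the items placed before $i$ gives

$$\sigma(i)-i=\#\{j>i:\sigma(j)<\sigma(i)\}-\#\{j<i:\sigma(j)>\sigma(i)\}. \tag{3}$$

Hence $n\Delta(\sigma)\le2K(\sigma)$. Moreover, if no inversion is longer than $\ell$, both counts in (3) lie in $[0,\ell]$, so no item is displaced by more than $\ell$.

The following lemma is all we need to know about the output of Quicksort.

**Lemma 1.** *For every inversion $(i,j)$ of the output, there is an error of the form $(i,\cdot)$ or $(\cdot,j)$ whose length is at least $(j-i)/2$.*

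*Proof.* Let $p$ be the pivot of the last call that contains both $i$ and $j$. If $p\in\{i,j\}$, then $(i,j)$ is itself an error. Otherwise $j\prec p$ and $p\prec i$. One of the numbers $j-p$ and $p-i$ is at least $(j-i)/2>0$, since their sum is $j-i$. In the first case $(p,j)$ is the required error, and in the second case $(i,p)$ is. $\square$

### A.1 Proof of Theorem 1

Let $a=6(\lambda+1)$ and $h=2a\log a$, so that $21<h\le a^2$. For $d>h$ we have $d/\log d\ge h/\log h\ge a$. By (2), a pair of length $d>h$ is thus an error with probability at most $\exp(-6d/a)\le d^{-6}$. There are at most $n$ pairs of each length, so

$$\sum_{|e|>h}|e|^4E(Z_e)\le n\sum_{d>h}d^{-2}\le\frac n{21}. \tag{4}$$

Let $S=\sum_{|e|>h}|e|Z_e$ be the total length of the errors longer than $h$.

At most $2hn$ inversions have length at most $2h$. Charge every other inversion to an error given by Lemma 1; this error is longer than $h$. An error $(k,l)$ of length $d$ is charged only by pairs $(k,\cdot)$ and $(\cdot,l)$ of length at most $2d$, hence at most $4d$ times. Therefore

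$$K(\sigma)\le2hn+4S. \tag{5}$$

It remains to bound $S$. By (4), $E(S)\le n$. Say that the pairs $e=(i,j)$ and $f=(k,l)$ *overlap* if the intervals $[i,j]$ and $[k,l]$ meet. If they do not, $Z_e$ and $Z_f$ are independent, as they depend on different gaps and different uniform variables. A pair $e$ overlaps at most $3|e|^2$ pairs $f$ with $|f|\le|e|$, because there are at most $2|e|+1$ choices for the first item of $f$ and $|e|$ choices for its length. For such $f$,

$$|e|\,|f|\operatorname{Cov}(Z_e,Z_f)\le|e|^2E(Z_e).$$

Grouping the covariance terms by the longer pair and using (4) gives

$$\operatorname{Var}(S)\le2\sum_{|e|>h}3|e|^2\cdot|e|^2E(Z_e)\le n.$$

By Chebyshev's inequality, $S\le2n$ with probability at least $1-1/n$. In that case (5) yields

$$\Delta(\sigma)\le 2K(\sigma)/n\le4h+16\le5h=60(\lambda+1)\log(6\lambda+6).\qquad\square$$

### A.2 Proof of Theorem 2

Let $L=3(\lambda+1)\log n$. By (2), the probability that some error is longer than $L$ is at most $n^2\cdot n^{-3}=1/n$. If there is no such error, Lemma 1 shows that no inversion is longer than $2L$. By (3), no item is then displaced by more than $2L$. $\square$

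## B Analysis with Random Pivots

Let $I_e$ be the indicator that $e$ is an inversion of the output of randomized Quicksort. The first assertion of the next lemma is due to Ailon [2008].

**Lemma 2.** *For every pair $e$, we have $E(I_e\mid\theta)=r_e$. If $e$ and $f$ have no item in common, then $E(I_eI_f\mid\theta)=r_er_f$.*

*Proof.* Fix $\theta$. Perform the partition operations one at a time, revealing each outcome only when it is requested. For $e=(i,j)$, let $M_e=r_e$ as long as $i$ and $j$ lie in the same unsorted set. Once they are separated, their final order is known, and we let $M_e=I_e$.

Condition on the past and on the next pivot $p$. The value of $M_e$ can change only if the set being partitioned contains both $i$ and $j$, so suppose that it does. If $p\in\{i,j\}$, the new value is $Z_e$, whose mean is $r_e$. Otherwise, the two items are separated if $j\prec p\prec i$ or $i\prec p\prec j$. These events have probabilities

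$$\frac{w_jw_p}{(w_i+w_p)(w_j+w_p)}\quad\text{and}\quad\frac{w_iw_p}{(w_i+w_p)(w_j+w_p)},$$

respectively. Given separation, the new value thus has mean $w_j/(w_i+w_j)=r_e$. In all cases, the operation preserves the mean of $M_e$.

The new value of $M_e$ is determined by the comparisons of $p$ with the items of $e$ other than $p$. If $e$ and $f$ have no item in common, the new values of $M_e$ and $M_f$ depend on different comparisons and are conditionally independent. The operation therefore also preserves the mean of $M_eM_f$. Initially $(M_e,M_f)=(r_e,r_f)$, and after at most $n$ operations $(M_e,M_f)=(I_e,I_f)$. $\square$

*Proof of Theorem 3.* If $e$ and $f$ do not overlap, then $r_e$ and $r_f$ are independent, and Lemma 2 gives $\operatorname{Cov}(I_e,I_f)=0$. The lemma also gives $E(I_e)=E(Z_e)$. Counting overlapping pairs as in Appendix A.1 and using (2), we find

$$\operatorname{Var}(K(\sigma))\le6n\sum_{d\ge1}d^2\Big(\frac\lambda{\lambda+1}\Big)^d=6n\lambda(\lambda+1)(2\lambda+1).$$

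A sum of $d$ gaps has density $g_d(t)=\lambda^dt^{d-1}\exp(-\lambda t)/(d-1)!$, and $\sum_{d\ge1}g_d(t)=\lambda$ for all $t>0$. By monotone convergence, as $n\to\infty$,

$$\frac{E(K(\sigma))}n=\sum_{d=1}^{n-1}\Big(1-\frac dn\Big)\int_0^\infty\frac{g_d(t)\,dt}{1+\exp(t)}\;\longrightarrow\;\int_0^\infty\frac{\lambda\,dt}{1+\exp(t)}=\lambda\log2.$$

Chebyshev's inequality now gives $|K(\sigma)/n-\lambda\log2|\le\varepsilon/2$ with probability at least $1-c(\lambda,\varepsilon)/n$. The theorem follows from the inequality $K(\sigma)\le n\Delta(\sigma)\le2K(\sigma)$, which holds for every permutation [Diaconis and Graham, 1977]. $\square$
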